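# HOMOGENEOUS EMBEDDINGS FROM A MAXIMAL SUBSPACE: SHORT PROOFS FOR MAGNITUDE-PRESERVING AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A homogeneous autoencoder changes the direction of an observation and leaves its magnitude fixed. Turner (2026) showed that such an encoder can immerse any $m$-dimensional data manifold injectively in $2m+2$ latent dimensions, by repeated appeal to Whitney's projection lemma. We give a short proof that uses no embedding or projection theorem. A largest subspace avoiding the secants and tangents of the manifold must, when added to them, fill the ambient space, and a single dimension count then gives the bound. We also show that $2m+2$ is optimal. The other two main guarantees of that paper are reproved at full strength: all of its tail-transport statements follow from one inequality, and its characterisation of independence-preserving encoders follows by comparing two point masses.

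## 1 INTRODUCTION

For rainfall fields, financial losses and similar data, the size of an observation is often what one wants to study. A low-dimensional representation should then retain that size and still tell observations apart. The Homogeneous Autoencoder (HAE) of Turner (2026) retains size by construction. That it can also tell observations apart is an existence theorem (Turner, 2026, Proposition 8), which we take as the main theorem of that paper. Since the paper does not single out one result, we also treat its two other headline results, on tail transport (Propositions 9 and 10 and Corollary E.4 there) and on radial–angular independence (Proposition 11 there).

The difficulty in the existence theorem is to find a linear map of low rank that kills no secant or tangent of the manifold. The original proof imports this from Whitney's argument, which removes one dimension at a time (Lee, 2012, Lemma 6.13). We choose the whole kernel at once. If $C$ is the cone of secants and tangents and $N$ is a largest subspace with $N\cap C=\{0\}$, then

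$$C+N=\mathbb{R}^D .$$

The cone is described by $2m+1$ parameters, so $N$ has codimension at most $2m+1$.

This proves the existence theorem (Theorem 3). We then show that its bound cannot be lowered (Proposition 5), which answers the question of sharper general bounds left open by Turner. The extreme-value results are in §4, and §5 compares the proofs with earlier ones. Only the optimality statement relies on a cited theorem.

## 2 PRELIMINARIES

**Setup and notation.** Let $\mathbb{O}_d:=\mathbb{R}^d\setminus\{0\}$ and let $\|\cdot\|$ be the Euclidean norm. The ambient and latent dimensions are $D$ and $\ell$. Manifolds are smooth, nonempty and second countable, and need not be connected. We write $g_\#\mu$ for a pushforward measure and $\mu(\chi)$ for an integral.

**Definition 1** (Radial functional)**.** A *radial functional* is a continuous $r:\mathbb{R}^d\to[0,\infty)$ with $r>0$ on $\mathbb{O}_d$ and $r(\lambda x)=\lambda r(x)$ for $\lambda>0$. The *direction* of $x\in\mathbb{O}_d$ is $\theta(x):=x/r(x)$, a point of the *unit shell* $\mathbb{S}_r^{d-1}:=\{r=1\}$.

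Each space carries its own radial functional, and the argument of $r$ or $\theta$ shows which is meant. By compactness of the Euclidean sphere, $r$ lies between two positive multiples of $\|\cdot\|$. A map $g$ is *radius-preserving* if $r(g(x))=r(x)$, and *homogeneous* if $g(\lambda x)=\lambda g(x)$ for $\lambda>0$.

**Encoder and decoder.** An HAE encoder is a map

$$f(x)=r(x)\,e(\theta(x)),\qquad e:\mathbb{S}_r^{D-1}\to\mathbb{S}_r^{\ell-1}. \tag{2.1}$$

It is radius-preserving because $r\circ e=1$, and homogeneous because $\theta(\lambda x)=\theta(x)$. The decoder and its homogeneous part have the form

$$h(z)=r(z)\,\tilde c(z),\qquad h_{\mathrm{hom}}(z)=r(z)\,\tilde e(\theta(z)),\qquad z\in\mathbb{O}_\ell, \tag{2.2}$$

where $\tilde c$ and $\tilde e$ are measurable with values in $\mathbb{S}_r^{D-1}$. Their network parameterisation plays no role here.

The existence proof needs one standard volume estimate, whose proof is included.

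**Lemma 2** (Dimension count, proof in Appendix A)**.** *Finitely many smooth images of manifolds of dimension less than $d$ cannot cover $\mathbb{R}^d$.*

## 3 EXISTENCE OF EMBEDDINGS FROM A MAXIMAL SUBSPACE

In this section the radial functionals are smooth away from the origin. Their shells are then smooth hypersurfaces, since $dr_\xi(\xi)=1$ on the shell.

**Theorem 3** (Existence of HAE embeddings, proof in Appendix B.1)**.** *Let $U\subset\mathbb{O}_D$ be an embedded $m$-dimensional manifold and let $\ell\ge 2m+2$. There is a smooth $e:\mathbb{S}_r^{D-1}\to\mathbb{S}_r^{\ell-1}$ for which the radius-preserving encoder (2.1) is an injective smooth immersion of $U$ into $\mathbb{O}_\ell$. It restricts to a smooth embedding on every compact embedded submanifold of $U$.*

Taking $U$ open in the data manifold gives Turner's Proposition 8. The assumption $\ell<D$ made there is not needed.

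**The latent dimension.** One dimension can be saved under the condition that Turner calls radial regularity. Without an extra condition, none can.

**Corollary 4** (Radially regular data, proof in Appendix B.2)**.** *If $r|_U$ has no critical point, Theorem 3 holds for $\ell\ge 2m+1$.*

**Proposition 5** (Optimality, proof in Appendix B.3)**.** *For $m\ge1$ and $D\ge2m+3$, there is a compact embedded $m$-dimensional manifold $U\subset\mathbb{O}_D$ on which no smooth encoder (2.1) with $\ell\le 2m+1$ is injective.*

## 4 GUARANTEES FOR EXTREME-VALUE ANALYSIS

**Tail transport.** A *test function* on $\mathbb{O}_d$ is a bounded continuous function that vanishes near the origin.

**Definition 6** (Regular variation)**.** Write $X\in\mathrm{RV}(b,\alpha,\mu)$ if $b(t)\to\infty$ and

$$t\,\mathbb{E}\,\chi\big(X/b(t)\big)\to\mu(\chi)\qquad(t\to\infty)$$

for every test function $\chi$. Here $b>0$, $\alpha>0$ and $\mu$ is a nonzero Borel measure on $\mathbb{O}_d$, finite on sets bounded away from the origin, with $\mu(\lambda A)=\lambda^{-\alpha}\mu(A)$ for $\lambda>0$.

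One statement covers the encoder, the decoder and the round trip.

**Proposition 7** (Tail transport, proof in Appendix C.1)**.** *Let $X\in\mathrm{RV}(b,\alpha,\mu)$. Let $g,g_\infty:\mathbb{O}_d\to\mathbb{O}_{d'}$ be measurable and radius-preserving, with $g_\infty$ homogeneous. Suppose that for $\mu$-almost every $x$,*

$$g(sy)/s\to g_\infty(x)\qquad\text{as }(y,s)\to(x,\infty). \tag{4.1}$$

*Then $g(X)\in\mathrm{RV}(b,\alpha,(g_\infty)_\#\mu)$.*

**Corollary 8** (Encoder, decoder and round trip, proof in Appendix C.1)**.** *Let $X\in\mathrm{RV}(b,\alpha,\mu)$ on $\mathbb{O}_D$ and $Z\in\mathrm{RV}(b_Z,\beta,\mu_Z)$ on $\mathbb{O}_\ell$.*

1. *If the encoder $f$ is measurable and continuous $\mu$-almost everywhere, then $f(X)\in\mathrm{RV}(b,\alpha,f_\#\mu)$.*
2. *If $\tilde e$ is continuous and $\sup_{r(z)=\rho}\|\tilde c(z)-\tilde e(\theta(z))\|\to0$ as $\rho\to\infty$, then $h(Z)$ and $h_{\mathrm{hom}}(Z)$ both belong to $\mathrm{RV}(b_Z,\beta,(h_{\mathrm{hom}})_\#\mu_Z)$.*
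3. *Under both hypotheses, $h(f(X))\in\mathrm{RV}(b,\alpha,(h_{\mathrm{hom}}\circ f)_\#\mu)$.*

These are Turner's Propositions 9 and 10 and Corollary E.4, in that order.

**Independence of radius and direction.** Fix $u>0$. When $\mathbb{P}(r(X)>u)>0$, consider the law of $(r(X),\theta(X))$ given $r(X)>u$, and let $I_u(X)$ be its total-variation distance from the product of its marginals. Independence above the threshold means $I_u(X)=0$. In this notation, Turner's Proposition 11 reads as follows.

**Proposition 9** (Independence-preserving encoders, proof in Appendix C.2)**.** *For a measurable radius-preserving $f:\mathbb{O}_D\to\mathbb{O}_\ell$ the following are equivalent, where $X$ ranges over all random vectors in $\mathbb{O}_D$ with $\mathbb{P}(r(X)>u)>0$.*

1. *On $\{r>u\}$, $f$ has the form (2.1) with $e$ measurable.*
2. *$I_u(f(X))\le I_u(X)$ for every $X$.*
3. *$I_u(f(X))=0$ whenever $I_u(X)=0$.*

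## 5 RELATED WORK

**Linear embeddings of manifolds.** The dimension $2m+1$ and the idea of avoiding secants and tangents go back to Whitney (1936). The simplest earlier proof we know is that of Guillemin & Pollack (1974, Chapter 1, §8), whose parameterisation of secants and tangents we use; see also Lee (2012). It applies Sard's theorem to find one admissible direction, projects along it, verifies that the result is again an injective immersion and repeats with the new map. One-step proofs show instead that almost every linear map works, through measure estimates on a space of matrices (Sauer et al., 1991) or transversality (Ichiki, 2016).

Our argument is an extremal form of the textbook induction. The subspace is chosen by linear algebra alone, and the manifold structure enters one dimension count in the original space. No intermediate immersions or measures on matrices appear. The principle that a maximal packing is a covering is familiar from the Gilbert–Varshamov bound for linear codes (Varshamov, 1957). We have not seen Whitney's bound derived in this form, although it may be folklore. The passage from a linear map to an encoder, by appending a constant coordinate, is Turner's.

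**Mappings of regularly varying vectors.** Davydov & Liu (2009, Théorème 2.1) proved the encoder statement for maps of a Euclidean sphere to itself. Turner combines the mapping and Portmanteau theorems of Lindskog et al. (2014) with an asymptotic-equivalence result of Rhee et al. (2019) and a separate probability estimate for the decoder. Our proof uses none of these. Proposition 7 is a tail-measure version of the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5). Its key inequality is a Fatou lemma for varying measures (Serfozo, 1982; Feinberg et al., 2012), which we prove directly with the classical Lipschitz envelope (Hausdorff, 1919).

**Independence.** The proof of Proposition 9 uses Turner's two-point test distribution. It replaces the argument by contradiction with a comparison of conditional laws, and it proves the total-variation inequality instead of citing it. This is a shortening of the same idea, and we claim no new method for it.

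## 6 DISCUSSION

The existence theorem rests on a maximal subspace and a volume estimate, and the dimension they give is the best possible. The extreme-value guarantees need only their definitions and dominated convergence.

**Limitations.** The maximal subspace gives one good encoder. It does not show that a random choice works or bound the distortion. The manifold in Proposition 5 is disconnected and is not radially regular.

**Outlook.** We have not determined the optimal latent dimension for connected manifolds, or whether Corollary 4 is sharp for every $m$.

## A PRELIMINARIES

*Proof of Lemma 2.* Cover each manifold by countably many closed coordinate cubes. A smooth map is Lipschitz on each cube. Cutting a cube of dimension $n<d$ into $k^n$ equal cubes covers its image by $k^n$ balls of radius $O(1/k)$, with total volume $O(k^{n-d})\to0$. The union of the images therefore has measure zero. □

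## B EXISTENCE OF EMBEDDINGS FROM A MAXIMAL SUBSPACE

### B.1 The main theorem

*Proof of Theorem 3.* The set

$$C:=\{t(x-y):t\in\mathbb{R},\ x,y\in U\}\ \cup\ \bigcup_{x\in U}T_xU\ \subseteq\ \mathbb{R}^D$$

is closed under multiplication by real scalars. Let $N$ be a linear subspace of largest dimension with $N\cap C=\{0\}$.

Then $C+N=\mathbb{R}^D$. Indeed, $N\subseteq C+N$, and for $w\notin N$ maximality gives a nonzero $c=n+\lambda w\in C$ with $n\in N$. Since $c\notin N$, we have $\lambda\neq0$, so $w=c/\lambda-n/\lambda\in C+N$.

Thus $\mathbb{R}^D$ is covered by smooth images of $\mathbb{R}\times U\times U\times N$ and $TU\times N$, and Lemma 2 gives $D\le 2m+1+\dim N$. As $2m+1\le\ell-1$, the subspace $N$ is the kernel of a linear map $J:\mathbb{R}^D\to\mathbb{R}^{\ell-1}$.

Define the smooth maps

$$e(\xi):=\theta\big((J\xi,1)\big),\qquad L(z):=r(z)\,\frac{z'}{z_\ell}\quad\text{for }z=(z',z_\ell)\in\mathbb{R}^{\ell-1}\times(0,\infty).$$

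The point $f(x)$ has radius $r(x)$ and is a positive multiple of $(J\theta(x),1)$, so

$$L(f(x))=r(x)\,J\theta(x)=Jx .$$

If $f(x)=f(y)$ with $x,y\in U$, this gives $x-y\in N\cap C=\{0\}$. If $df_x(v)=0$ with $v\in T_xU$, the chain rule gives $v\in N\cap C=\{0\}$. So $f|_U$ is an injective immersion. On a compact submanifold it is also a homeomorphism onto its image, hence an embedding. □

### B.2 Radially regular data

*Proof of Corollary 4.* The equality $f(x)=f(y)$ forces $r(x)=r(y)$. In the definition of $C$ we may therefore replace $U\times U$ by $P:=\{(x,y)\in U\times U:r(x)=r(y)\}$. The function $r(x)-r(y)$ has no critical point, so $P$ is a manifold of dimension $2m-1$. Both $\mathbb{R}\times P$ and $TU$ have dimension $2m$, and the count becomes $D\le2m+\dim N$. The rest of the proof is unchanged. □

### B.3 Optimality

We use the van Kampen–Flores theorem (Matoušek, 2003, Theorem 5.1.1): *for $m\ge1$ and any continuous map from the $m$-skeleton of a $(2m+2)$-simplex to $\mathbb{R}^{2m}$, some two disjoint faces have intersecting images.* Since there are $2m+3$ vertices, the two faces can be enlarged to disjoint $m$-faces.

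*Proof of Proposition 5.* For an $(m+1)$-element set $\sigma\subset\{1,\dots,2m+3\}$, let $S_\sigma$ consist of the points of $\mathbb{S}_r^{D-1}$ whose coordinates outside $\sigma$ vanish. It is a smooth $m$-sphere, and disjoint sets give disjoint spheres. List the disjoint pairs as $(\sigma_j,\tau_j)$ for $j=1,\dots,q$, and place the $j$th pair at radius $j$:

$$U:=\bigcup_{j=1}^q j\,\big(S_{\sigma_j}\cup S_{\tau_j}\big).$$

This finite disjoint union of spheres is a compact embedded manifold.

Suppose that $\ell\le2m+1$ and that a smooth encoder $f$ is injective on $U$. Since $f(j\xi)=j\,e(\xi)$ for $\xi$ in the shell, $e(S_\sigma)$ and $e(S_\tau)$ are disjoint whenever $\sigma$ and $\tau$ are. Each ray meets the latent shell once, so the same holds for $\bar e:=e/\|e\|$, which we regard as a map into the Euclidean sphere $\mathbb{S}^{2m}\subset\mathbb{R}^{2m+1}$.

Apply Lemma 2 to the maps $(t,\xi)\mapsto t\,\bar e(\xi)$ on the manifolds $\mathbb{R}\times S_\sigma$, of dimension $m+1<2m+1$. It shows that some $p\in\mathbb{S}^{2m}$ lies in no $\bar e(S_\sigma)$. Let $\pi$ be stereographic projection from $p$.

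Consider the simplex whose vertices are the first $2m+3$ standard basis vectors. The map $\theta$ sends its face $\sigma$ into $S_\sigma$. Hence $\pi\circ\bar e\circ\theta$ maps its $m$-skeleton continuously to $\mathbb{R}^{2m}$ and keeps disjoint $m$-faces disjoint, contradicting the van Kampen–Flores theorem. □

## C GUARANTEES FOR EXTREME-VALUE ANALYSIS

### C.1 Tail transport

*Proof of Proposition 7.* Let $\chi$ be a test function on $\mathbb{O}_{d'}$, scaled so that $|\chi|\le1$, and choose $a>0$ with $\chi=0$ on $\{r\le a\}$. Put

$$\psi_s(y):=\chi\big(g(sy)/s\big),\qquad\psi:=\chi\circ g_\infty .$$

By radius preservation, these functions also vanish on $\{r\le a\}$. Take a test function $\kappa:\mathbb{O}_d\to[0,1]$ equal to $1$ on $\{r\ge a\}$, and set

$$\varphi_n(x):=\kappa(x)\inf_{y\in\mathbb{O}_d,\ s\ge n}\big\{\psi_s(y)+n\|x-y\|\big\}.$$

The infimum lies in $[-1,1]$ and is $n$-Lipschitz in $x$, so $\varphi_n$ is a test function with $|\varphi_n|\le\kappa$. Choosing $y=x$ gives $\varphi_n\le\kappa\psi_s=\psi_s$ for $s\ge n$. Only points with $\|x-y\|\le2/n$ affect the infimum, so (4.1) gives $\varphi_n\to\kappa\psi=\psi$ $\mu$-almost everywhere.

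Since $\chi(g(X)/b(t))=\psi_{b(t)}(X/b(t))$ and $b(t)\to\infty$, for every $n$ we have

$$\liminf_{t\to\infty}\,t\,\mathbb{E}\,\chi\big(g(X)/b(t)\big)\ \ge\ \lim_{t\to\infty}t\,\mathbb{E}\,\varphi_n\big(X/b(t)\big)=\mu(\varphi_n).$$

By dominated convergence, the right side tends to $\mu(\psi)=((g_\infty)_\#\mu)(\chi)$. Replacing $\chi$ by $-\chi$ gives the matching upper bound.

The measure $(g_\infty)_\#\mu$ has the same mass as $\mu$ on each set $\{r>\rho\}$, so it is nonzero and finite away from the origin. Its index is $\alpha$ because $g_\infty^{-1}(\lambda A)=\lambda\,g_\infty^{-1}(A)$. □

*Proof of Corollary 8.* All the maps preserve radius, so it suffices to check (4.1). A homogeneous $g$ has $g(sy)/s=g(y)$, so (4.1) holds with $g_\infty=g$ at every continuity point. This covers $f$ and $h_{\mathrm{hom}}$. For $h$ and any $z\in\mathbb{O}_\ell$,

$$h(sw)/s=r(w)\,\tilde c(sw)\to h_{\mathrm{hom}}(z)\qquad\text{as }(w,s)\to(z,\infty),$$

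because $r(sw)\to\infty$ and $\theta(sw)=\theta(w)\to\theta(z)$. For $h\circ f$, use $f(sy)=sf(y)$ and take $w=f(y)$ and $z=f(x)$ in this limit, where $x$ is a continuity point of $f$. □

### C.2 Independence of radius and direction

*Proof of Proposition 9.* (1)⇒(2). Condition on $r(X)>u$, which is also the event $r(f(X))>u$. Write $(R,\Theta)=(r(X),\theta(X))$ and let $\Theta'$ be a copy of $\Theta$ independent of $R$. Then

$$I_u(X)=\sup_A\big|\mathbb{P}((R,\Theta)\in A)-\mathbb{P}((R,\Theta')\in A)\big|$$

over measurable sets $A$, and $I_u(f(X))$ is the same supremum restricted to sets of the form $(\mathrm{id}\times e)^{-1}(B)$.

(2)⇒(3) is immediate.

(3)⇒(1). The map $e(\xi):=\theta(f((u+1)\xi))$ is measurable. Given a direction $\xi$ and $\rho>u$, let $X=R\xi$ with $R$ uniform on $\{\rho,u+1\}$. The direction of $X$ is constant, so by (3), $\theta(f(X))$ is independent of $r(f(X))=R$. Its conditional laws given $R=\rho$ and $R=u+1$ are therefore equal. They are the point masses at $f(\rho\xi)/\rho$ and $e(\xi)$, so $f(\rho\xi)=\rho\,e(\xi)$. □
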